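\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Per}{\mathrm{Per}}
\begin{document}
\title{The most stable one-sample tests:\\
isoperimetric optimality of the sign and Wilcoxon's tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sign and Wilcoxon's signed rank tests have been smoothed because their $p$-values jump under small changes of the data. We determine how stable a test can be. For all permutation invariant nonrandomized tests of a fixed asymptotic size, we obtain the sharp asymptotic lower bound for the null probability that a small perturbation reverses the decision. The perturbation is measured on the probability scale, in any normalized $\ell^r$ norm, and has size $o(n^{-1/2})$. The extremal test is unique up to direction and asymptotic equivalence. For $r=\infty$ it is the ordinary sign test, so that no smoothing improves on it. Over symmetric densities with a given bound, the smoothed sign and Wilcoxon's $p$-values with a nonnegative kernel and a suitable bandwidth have asymptotically minimax sensitivity for $r=\infty$ and $r=1$, respectively. Among exact $p$-values of signed rank tests, Wilcoxon's has asymptotically the smallest jump across each fixed level. We also bound the local efficiency of a test in terms of its stability.
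\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be a random sample from a density $f(x-\theta)$, where $f$ is symmetric about $0$ and has distribution function $F$. The standard distribution-free statistics for testing $H_0:\theta=0$ against $H_1:\theta>0$ are
$$S=\sum_{i=1}^n\one\{X_i\ge0\},\qquad W=\sum_{1\le i\le j\le n}\one\{X_i+X_j\ge0\}$$
(see H\'ajek et al.~\cite{hajek}). They are step functions of the data, so an arbitrarily small change can make the $p$-value jump (Lehmann \& D'Abrera~\cite{lehmann}). Brown et al.~\cite{brown} introduced a smoothed sign test. Maesono et al.~\cite{maesono} replaced the indicators by the integral $K$ of a symmetric kernel $k$, which gives
$$\widetilde S=\sum_{i=1}^nK\Bigl(\frac{X_i}{h_n}\Bigr),\qquad
\widetilde W=\sum_{1\le i\le j\le n}K\Bigl(\frac{X_i+X_j}{2h_n}\Bigr).$$
They showed that the Pitman efficiencies are unchanged, and studied Edgeworth expansions.

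This leaves open the question behind the construction. How small can the response of a test to a change of the data be made, and which test achieves the minimum? We answer it under $H_0$, to first order as $n\to\infty$, at a fixed level $\alpha$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $z=\Phi^{-1}(1-\alpha)$.

Suppose that each $F(X_i)$ may be moved by less than $\varepsilon=o(n^{-1/2})$. We prove that for every permutation invariant test of asymptotic size $\alpha$, the probability that an acceptance can be turned into a rejection is at least
$$\{2\phi(z)-o(1)\}\sqrt n\,\varepsilon .$$
Equality holds for the ordinary sign test, and only for tests asymptotically equivalent to it or to its reflection. No other regularity of the test is assumed, and $\varepsilon$ may tend to zero arbitrarily fast. Kernel smoothing, bootstrap calibration and sign-flip calibration therefore cannot reduce this probability. Theorem 1 gives the constant and the extremal test for every $\ell^r$ norm. For $r=1$ the extremal test is equivalent to Wilcoxon's.

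We then turn to the jumps themselves. An exact signed rank $p$-value changes only when an observation crosses $0$ or two absolute values cross each other. We prove that if such a $p$-value crosses the level $\alpha$, then some single crossing takes it over $\alpha$ with a jump of at least $\{\sqrt{12}\,\phi(z)-o(1)\}n^{-3/2}$. Wilcoxon's $p$-value attains this bound at all fixed levels.

The closest statistical work is the theory of influence functions of Hampel~\cite{hampel}, which Lambert~\cite{lambert} applied to $p$-values. For a linear statistic with a monotone score, our criteria for $r=\infty$ and $r=1$ correspond to Hampel's gross-error and local-shift sensitivities. Our efficiency bounds have the form of his constrained optimization. That theory assumes that an influence function exists. Here the competitors are arbitrary sequences of invariant sets, and the asymptotic linearity of the optimal ones is a conclusion.

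Geometrically our results are isoperimetric inequalities. For $r=1$ the lower bound of Theorem 1 follows, even without invariance, from the theorem of Bollob\'as \& Leader~\cite{bollobas} on grids. For $r=2$ all subsets of the cube satisfy the bound with the smaller constant $\sqrt{2\pi}$ in place of our $\pi$ (Barthe \& Maurey~\cite{barthe}). For $r>2$ no positive constant works for all sets. That symmetry forces a large boundary is the theme of Bourgain \& Kalai~\cite{bourgain} for Boolean functions, and of Keller et al.~\cite{keller} for continuous spaces, where orders of magnitude are obtained. The link between jumps of a numbering and vertex boundaries goes back to Harper~\cite{harper}. To our knowledge the sharp bounds for $r>1$, the uniqueness statements and the bound for jumps are new.

The proofs follow the usual variational scheme of compactness and lower semicontinuity. The main step is Lemma 1. It shows that an invariant test whose boundary has the optimal order is, in the limit, a function of the Brownian bridge alone. Gaussian isoperimetry can then be applied without loss in the constant.

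Section 2 treats invariant tests and the smoothed $p$-values, and Section 3 treats signed rank tests. Section 4 evaluates an efficiency bound numerically. The proofs are in the Appendices.

\section{Asymptotic properties of invariant tests}

Under $H_0$ the variables $U_i=F(X_i)$ are uniform on $[0,1]$. We identify a nonrandomized test with its Borel rejection region $A\subset[0,1]^n$ for $U=(U_1,\dots,U_n)$, and write $P(A)=P(U\in A)$. The region may depend on $F$. \emph{Invariant} always means invariant under permutations of the coordinates.

Let $1\le r\le\infty$ and $1/q+1/r=1$. We write $\|\cdot\|_r$ for the norm of $L^r(0,1)$. For $x\in\R^n$ put $|x|_r=(n^{-1}\sum|x_i|^r)^{1/r}$, with $|x|_\infty=\max|x_i|$. Let $A^\varepsilon$ be the set of points of the cube at $|\cdot|_r$-distance less than $\varepsilon$ from $A$, and define
$$R_r(A,\varepsilon)=\frac{P(A^\varepsilon\setminus A)}{\sqrt n\,\varepsilon}.$$
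The opposite reversal, from rejection to acceptance, is covered by taking the complement of $A$.

Let $H=\{\psi\in L^2(0,1):\int\psi=0\}$, and for $\psi\in H$ put
$$\xi_n(\psi)=\frac1{\sqrt n}\sum_{i=1}^n\psi(U_i),\qquad \Psi_\psi(u)=\int_u^1\psi(t)\,dt.$$
The constants come from the classical inequality (Schmidt~\cite{schmidt})
\begin{equation}
\lambda_r\|\Psi_\psi\|_r\le\|\psi\|_2,\qquad
\lambda_r=\frac2r\,\mathrm{Beta}\Bigl(\frac1r,\frac12\Bigr)\Bigl(\frac r{r+2}\Bigr)^{1/2}\Bigl(\frac{r+2}2\Bigr)^{1/r},
\label{sob}
\end{equation}
with $\lambda_\infty=2$. Equality holds exactly for the multiples of one nondecreasing function $J_r$ with $\|J_r\|_2=1$. For $r<\infty$ the extremal $\Psi$ has no interior zero and solves $-\Psi''=c\Psi^{r-1}$. After scaling its maximum to $1$, we get $(\Psi')^2=c'(1-\Psi^r)$, which determines it. Thus $J_r\in C^1[0,1]$ for $r<\infty$, and the equality case of H\"older's inequality in $1=\int J_r'\Psi_{J_r}$ gives $\|J_r'\|_q=\lambda_r$. In particular
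\begin{align*}
\lambda_\infty&=2,& J_\infty(u)&=\mathrm{sign}(u-\tfrac12),\\
\lambda_2&=\pi,& J_2(u)&=-\sqrt2\cos\pi u,\\
\lambda_1&=\sqrt{12},& J_1(u)&=\sqrt{12}\,(u-\tfrac12).
\end{align*}
Here $\xi_n(J_\infty)$ is the standardized $S$, and $\xi_n(J_1)$ differs from the standardized $W$ by $o_p(1)$.

\begin{theorem}
Fix $1\le r\le\infty$ and $0<\alpha<1$. Let $\varepsilon_n>0$ satisfy $\sqrt n\,\varepsilon_n\to0$, and let $A_n$ be invariant regions with $P(A_n)\to\alpha$.\\
{\rm(i)} We have
$$\liminf_{n\to\infty}R_r(A_n,\varepsilon_n)\ge\lambda_r\phi(z).$$
{\rm(ii)} If $R_r(A_n,\varepsilon_n)\to\lambda_r\phi(z)$, then
$$\min_\pm P\bigl(A_n\,\triangle\,\{\pm\xi_n(J_r)>z\}\bigr)\to0.$$
{\rm(iii)} For $r=\infty$ the bound is attained by every sequence of sign tests $\{S\ge s_n\}$ of asymptotic size $\alpha$. For $r<\infty$ it is attained by $\{\xi_n(J_r)>c_n\}$ with suitable $c_n\to z$.
\end{theorem}

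\noindent
{\bf Remark 1} Invariance cannot be dropped. For small $\varepsilon$ the region $\{u_1<\alpha\}$ has $R_r=n^{1/r-1/2}$, which tends to $0$ when $r>2$.\\

\noindent
{\bf Remark 2} Theorem 1 also gives a minimax statement on the scale of the data. Let $\mathcal F_M$ be the class of symmetric densities bounded by $M$. Moving $X_i$ by $\varepsilon$ moves $U_i$ by at most $M\varepsilon$, with equality inside the support of the uniform density of height $M$. So if every observation may be moved by less than $\varepsilon_n$, the largest reversal probability of the sign test over $\mathcal F_M$ is $\{2M\phi(z)+o(1)\}\sqrt n\,\varepsilon_n$. No invariant test of asymptotic size $\alpha$ on $\mathcal F_M$ has a smaller constant.\\

Next we consider continuous $p$-values on the scale of the data. For a locally Lipschitz $p:\R^n\to[0,1]$, define
$$D_r(p;f)=\sqrt n\,E_f|\nabla p(X_1,\dots,X_n)|_q .$$
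Then $\sqrt n\,\varepsilon D_r$ is the expected largest first order change of $p$ over perturbations with $|x|_r\le\varepsilon$. The smoothed tests give the $p$-values
$$\widetilde p_S=1-\Phi\Bigl(\frac{\widetilde S-n/2}{\sqrt{n/4}}\Bigr),\qquad
\widetilde p_W=1-\Phi\Bigl(\frac{\widetilde W-n(n+1)/4}{\sqrt{n^3/12}}\Bigr).$$

\begin{theorem}
{\rm(i)} Let $p_n$ be invariant, locally Lipschitz and asymptotically uniform under every $f\in\mathcal F_M$. Then for $1\le r\le\infty$
$$\liminf_{n\to\infty}\sup_{f\in\mathcal F_M}D_r(p_n;f)\ge\frac{M\lambda_r}{2\sqrt\pi}.$$
{\rm(ii)} Let $k$ be bounded, symmetric and supported in $[-1,1]$, with $\int k=1$. Let $h_n\to0$ and $nh_n/\log n\to\infty$. Then $\widetilde p_S$ and $\widetilde p_W$ satisfy the assumptions of {\rm(i)}, and
$$\sup_{f\in\mathcal F_M}D_\infty(\widetilde p_S;f)\to\frac{M\lambda_\infty}{2\sqrt\pi}\int|k|.$$
If moreover $k\ge0$, then
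$$\sup_{f\in\mathcal F_M}D_1(\widetilde p_W;f)\to\frac{M\lambda_1}{2\sqrt\pi}.$$
\end{theorem}

\noindent
{\bf Remark 3} With a nonnegative kernel both smoothed $p$-values are thus asymptotically minimax, each for its own norm. To make the Edgeworth approximation for $\widetilde S$ free of $f$, Maesono et al.~\cite{maesono} require $\int uK(u)k(u)du=0$. This integral equals $\int u\{K(u)-\frac12\}k(u)du$, which is positive when $k\ge0$. Their condition is therefore incompatible with minimax sensitivity. The kernel of their Remark 3 has $\int|k|\approx1.502$, so it exceeds the bound by about 50\%.\\

Stability restricts power. Let $f$ be absolutely continuous with finite Fisher information, and put $\varphi=-(f'/f)\circ F^{-1}\in H$. The slope of the power function at $\theta=0$, divided by $\sqrt n$, is
$$e(A)=E[\one_A(U)\,\xi_n(\varphi)].$$
For the test $\{\xi_n(J)>z\}$ with $\|J\|_2=1$ it tends to $\phi(z)\langle J,\varphi\rangle$, so squared ratios of such limits are Pitman efficiencies. Define
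$$\mathcal E_r(\Lambda)=\max\{\langle J,\varphi\rangle:\ J\in H,\ \|J\|_2\le1,\ \|J'\|_q\le\Lambda\},$$
where $\|J'\|_1$ means the total variation of $J$.

\begin{theorem}
In the setting of Theorem 1, if $\limsup R_r(A_n,\varepsilon_n)\le\Lambda\phi(z)$ with $\Lambda<\infty$, then
$$\limsup_{n\to\infty}e(A_n)\le\phi(z)\,\mathcal E_r(\Lambda).$$
If $f$ is also log-concave and $r\in\{1,\infty\}$, the bound is attained for every $\Lambda\ge\lambda_r$.
\end{theorem}

\section{Jumps of Wilcoxon's signed rank test}

Let $\sigma_i$ be the sign of the observation with the $i$th smallest absolute value. Under $H_0$ the vector $\sigma$ is uniform on $\{-1,1\}^n$. A \emph{signed rank test} is an arbitrary subset $\cA$ of this set. We do not assume that it comes from a linear statistic.

When the data move continuously and one crossing occurs, $\sigma$ is replaced by one of $\tau_0\sigma,\dots,\tau_{n-1}\sigma$. Here $\tau_0$ changes the sign of $\sigma_1$, and for $i\ge1$ the map $\tau_i$ exchanges $\sigma_i$ and $\sigma_{i+1}$. These moves form a connected graph, the Hasse diagram of the poset $M(n)$ in Stanley~\cite{stanley}. The patterns that are accepted but lie one crossing away from rejection form the set
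$$\partial\cA=\{\sigma\notin\cA:\ \tau_i\sigma\in\cA\text{ for some }i\}.$$
A statistic $T(\sigma)$ has the exact $p$-value $p(\sigma)=2^{-n}\#\{\sigma':T(\sigma')\ge T(\sigma)\}$. If $\min p\le\alpha<1$, its largest jump across the level $\alpha$ is
$$\mathrm{Jump}(p,\alpha)=\max\{p(\tau_i\sigma)-p(\sigma):\ p(\sigma)\le\alpha<p(\tau_i\sigma)\}.$$

\begin{theorem}
Fix $0<\alpha<1$.\\
{\rm(i)} If $\cA_n$ are signed rank tests with $P(\cA_n)\to\alpha$, then
$$\liminf_{n\to\infty}n^{3/2}P(\partial\cA_n)\ge\sqrt{12}\,\phi(z).$$
{\rm(ii)} If $p_n$ are exact signed rank $p$-values with $\min p_n\le\alpha$, then
$$\liminf_{n\to\infty}n^{3/2}\,\mathrm{Jump}(p_n,\alpha)\ge\sqrt{12}\,\phi(z).$$
{\rm(iii)} Wilcoxon's test and its exact $p$-value attain these bounds. Conversely, if the sequence in {\rm(i)} or {\rm(ii)} converges to the bound, then $\cA_n$ or $\{p_n\le\alpha\}$ agrees, with probability tending to one, with a one-sided Wilcoxon's test of asymptotic size $\alpha$. Its direction may depend on $n$.
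\end{theorem}

For comparison, the jump of the sign test is asymptotic to $2\phi(z)n^{-1/2}$. The next theorem shows what is gained by allowing jumps between these two extremes.

\begin{theorem}
Let $f$ be absolutely continuous with finite Fisher information. Let $\cA_n$ be signed rank tests with $P(\cA_n)\to\alpha\in(0,1)$ and $\limsup n^{3/2}P(\partial\cA_n)\le\Lambda\phi(z)$, where $\Lambda<\infty$. Then
$$\limsup_{n\to\infty}e(\cA_n)\le\phi(z)\,\mathcal E_1(\Lambda).$$
If $f$ is also log-concave, the bound is attained by linear signed rank tests for every $\Lambda\ge\sqrt{12}$.
\end{theorem}

\noindent
{\bf Remark 4} A sign-flip test based on the values $|X_i|$, and not only on their ranks, is also exact and can have much smaller jumps. Theorems 4 and 5 do not apply to it. Theorems 1 and 3 do, provided that its statistic is invariant.

\section{Numerical comparison}

We evaluate Theorem 5 for the double exponential distribution, where $\varphi=J_\infty$ and the sign test is efficient. In the definition of $\mathcal E_1(\Lambda)$ we may take $J$ odd about $\frac12$, so that $|J(u)|\le\Lambda|u-\frac12|$. Maximizing $J\varphi-J^2/(2c)$ pointwise gives
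$$J(u)=\mathrm{sign}(u-\tfrac12)\min\{\Lambda|u-\tfrac12|,\,c\}.$$
These are the Winsorized signed rank scores of Policello \& Hettmansperger~\cite{policello}. Put $w=2c/\Lambda\in(0,1]$. The condition $\|J\|_2=1$ gives
$$\Lambda=\frac2{w\sqrt{1-2w/3}},\qquad \mathcal E_1(\Lambda)^2=\frac{(1-w/2)^2}{1-2w/3}.$$
Table \ref{tab} is computed from these formulas. Since $\mathcal E_1(\Lambda)<1$ for every finite $\Lambda$, a signed rank test with the full efficiency of the sign test must have $n^{3/2}P(\partial\cA_n)\to\infty$.

\begin{table}
\caption{Largest efficiency of a signed rank test, double exponential case\label{tab}}
\begin{center}
\begin{tabular}{c|cccc}\hline
$w$&1&0.5&0.25&0.1\\\hline
$P(\partial\cA_n)$ relative to Wilcoxon's test&1&1.414&2.530&5.976\\
efficiency relative to the sign test&0.750&0.844&0.919&0.967\\\hline
\end{tabular}
\end{center}
\end{table}

\section{Appendices}

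{\bf Notation and cited results}\quad
The functions $\psi_j(u)=\sqrt2\cos\pi ju$, $j\ge1$, form an orthonormal basis of $H$. We identify $y\in\R^m$ with $\sum y_j\psi_j$, and write $\Psi_j$ for $\Psi_{\psi_j}$. Put $Z_n=(\xi_n(\psi_j))_{j\ge1}$. Let $Z$ be a sequence of independent standard normal variables, and let $\xi(\psi)=\sum_j\langle\psi,\psi_j\rangle Z^{(j)}$, where $Z^{(j)}$ is the $j$th coordinate. A function on $\R^m$ is applied to the first $m$ coordinates of a sequence.

For any $g_n:[0,1]^n\to[0,1]$ the pairs $(g_n(U),Z_n)$ are tight in $[0,1]\times\R^{\mathbb N}$. We call $\zeta$ a \emph{limit} of $g_n$ if they converge in law to $(\zeta,Z)$ along a subsequence, to which $n$ is then restricted. Since $E\xi_n(\psi)^2=\|\psi\|_2^2$, the convergence holds jointly with $\xi_n(\psi)\to\xi(\psi)$ for any finitely many $\psi\in H$. Also $E[g_n\xi_n(\psi)]\to E[\zeta\xi(\psi)]$. For Lipschitz $g$ on the cube we write $D_r(g)=\sqrt n\,E|\nabla g(U)|_q$. Note that $D_\infty(g)\le D_r(g)$.

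For $v\in C_c^\infty(\R^m;\R^m)$ put $\delta v(y)=\langle y,v(y)\rangle-\mathrm{div}\,v(y)$. The Gaussian variation of a bounded function $g$ on $\R^m$ is the supremum of $E[g(Z)\delta v(Z)]$ over such $v$ with Euclidean norm $|v|\le1$. For an indicator $\one_B$ it is denoted by $\Per(B)$. Let $I=\phi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. We use three known facts, valid for every $m$.
\begin{itemize}
\item[(G1)] If $g$ is in the Gaussian Sobolev space $W^{1,1}$, then $E|g(Z)-Eg(Z)|\le\sqrt{\pi/2}\,E|\nabla g(Z)|$ (Pisier~\cite{pisier}).
\item[(G2)] The Gaussian variation of $g$ equals $\int\Per(\{g>t\})dt$. This is the coarea formula (Ambrosio et al.~\cite{ambrosio}).
\item[(G3)] If $P(Z\in B)=a$, then $\Per(B)\ge I(a)$. This is the isoperimetric inequality of Borell and Sudakov--Tsirelson. Moreover, for $0<a<1$ and an absolute constant $C$,
$$0\le I(a)-\bigl|E[\one_B(Z)Z]\bigr|\le C\{1+\Phi^{-1}(a)^2\}\{\Per(B)-I(a)\}$$
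(Barchiesi et al.~\cite{barchiesi}, Main Theorem).
\end{itemize}

\begin{lemma}
Let $g_n:[0,1]^n\to[0,1]$ be invariant and Lipschitz, with $D_\infty(g_n)\le C_0$. Then every limit $\zeta$ of $g_n$ is almost surely a function of $Z$.
\end{lemma}

\noindent
{\bf Proof}\quad Fix $m\ge2$. Let $U_{(i)}$ be the order statistics, with $U_{(0)}=0$ and $U_{(n+1)}=1$. For $0\le b\le m$ put $i_b=\lfloor b(n+1)/m\rfloor$, and define
$$n_b=i_b-i_{b-1},\qquad \ell_b=U_{(i_b)}-U_{(i_{b-1})},\qquad
V_n=\bigl(\sqrt n\,(U_{(i_b)}-b/m)\bigr)_{1\le b<m}.$$
Let $\bar g_n(V_n)=E[g_n(U)\mid V_n]$.

\emph{Step 1: $g_n$ is close to $\bar g_n$.} The ratios $Q_{b,i}=(U_{(i_{b-1}+i)}-U_{(i_{b-1})})/\ell_b$, $1\le i<n_b$, are uniform order statistics. They are independent for different $b$ and independent of $V_n$. We may thus write
$$Q_{b,i}=\frac1{\Gamma_b}\sum_{j\le i}|G_{bj}|^2,\qquad \Gamma_b=\sum_{j\le n_b}|G_{bj}|^2,$$
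with independent standard normal vectors $G_{bj}\in\R^2$. Each $\Gamma_b$ is $\chi^2_{2n_b}$ and is independent of $(V_n,Q)$.

By invariance we may evaluate $g_n$ at the ordered sample. For fixed $V_n$ it is then a function of $G=(G_{bj})$. Let $d_b=\sum_{i_{b-1}<i<i_b}|\partial_ig_n|$, evaluated at the same point. Since
$$\nabla_{G_{bj}}Q_{b,i}=\frac{2G_{bj}}{\Gamma_b}\bigl(\one\{j\le i\}-Q_{b,i}\bigr),$$
we have $|\nabla_{G_{bj}}g_n|\le2\ell_bd_b|G_{bj}|/\Gamma_b$ almost surely. Hence
$$|\nabla_Gg_n|\le2\sum_b\ell_bd_b\Gamma_b^{-1/2}.$$
For large $n$ we have $E\Gamma_b^{-1/2}\le(2n_b-2)^{-1/2}\le\sqrt{m/n}$. Also $E\sum_bd_b\le C_0\sqrt n$. The event $\{\max\ell_b\le2/m\}$ is determined by $V_n$, and its probability tends to one. Apply (G1) conditionally on $V_n$ on this event, and use $|g_n-\bar g_n|\le1$ outside it. We obtain
\begin{equation}
E|g_n(U)-\bar g_n(V_n)|\le6C_0m^{-1/2}+o(1).\label{poinc}
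\end{equation}

\emph{Step 2: the functions $\bar g_n$ are precompact.} For fixed $Q$, each $U_{(i)}$ is an affine function of $V_n$ with coefficients at most $n^{-1/2}$ in absolute value. Differentiating under the expectation over $Q$ gives
$$E|\partial_b\bar g_n(V_n)|\le n^{-1/2}E\sum_i|\partial_ig_n(U)|\le C_0 .$$
The spacings $\ell_b$ have a Dirichlet distribution. By Stirling's formula, the density of $V_n$ converges uniformly on compact sets to a positive normal density. So $\bar g_n$ is eventually bounded in $W^{1,1}$ on each ball. By the Rellich--Kondrachov theorem, a further subsequence converges in $L^1_{\rm loc}$. Approximating its limit, and using the tightness of $V_n$, we find a bounded continuous $g^*$ such that along this subsequence
\begin{equation}
\limsup E|\bar g_n(V_n)-g^*(V_n)|\le m^{-1/2}.\label{rell}
\end{equation}

By the representation of Bahadur~\cite{bahadur}, the $b$th coordinate of $V_n$ is $\xi_n(b/m-\one_{[0,b/m]})+o_p(1)$. Thus $(g_n,V_n)$ converges in law to $(\zeta,V)$, where $V$ is a function of $Z$. From (\ref{poinc}) and (\ref{rell}),
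$$E|\zeta-g^*(V)|\le(6C_0+1)m^{-1/2}.$$
Since $m$ is arbitrary, $\zeta$ is an $L^1$ limit of functions of $Z$. \hfill$\Box$

\begin{lemma}
Let $g_n:[0,1]^n\to[0,1]$ be Lipschitz, with limit $\zeta$ and $\limsup D_r(g_n)\le L<\infty$. Then for all $m$ and all $v\in C_c^\infty(\R^m;\R^m)$,
\begin{equation}
E[\zeta\,\delta v(Z)]\le L\sup_y\|\Psi_{v(y)}\|_r.\label{flux}
\end{equation}
\end{lemma}

\noindent
{\bf Proof}\quad Define the vector field $w_i(u)=n^{-1/2}\sum_jv_j(Z_n)\Psi_j(u_i)$. Its $i$th component vanishes when $u_i\in\{0,1\}$, and
$$-\sum_i\partial_iw_i=\langle Z_n,v(Z_n)\rangle-\sum_{j,j'}\partial_{j'}v_j(Z_n)\,\frac1n\sum_i\psi_{j'}'(u_i)\Psi_j(u_i).$$
Since $\int\psi_{j'}'\Psi_j=\one\{j=j'\}$, this is uniformly bounded and equals $\delta v(Z_n)+o_p(1)$.

The gradient of $g_n$ may concentrate on atypical samples, so we cut these off. Let
$$\omega(u)=\sup_g\Bigl\{\frac1n\sum_ig(u_i)-\int_0^1g\Bigr\},$$
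where $g$ ranges over the 1-Lipschitz functions. This is the $L^1$ distance between the empirical and uniform distribution functions, so $E\omega(U)=O(n^{-1/2})$. Also $|\partial_i\omega|\le1/n$. Put $\chi=\min\{1,(2-n^{1/4}\omega)_+\}$. Then $\chi\to1$ in probability, and $\sum_i|w_i\partial_i\chi|=O(n^{-1/4})$.

Let $N$ be the supremum in (\ref{flux}). For $r<\infty$ the functions $|\Psi_{v(y)}|^r$ have a common Lipschitz constant. Hence $\sqrt n\,|w|_r\le N+o(1)$ uniformly on $\{\chi>0\}$. For $r=\infty$ this bound is immediate. Integration by parts and H\"older's inequality give
\begin{align*}
E[g_n\delta v(Z_n)]+o(1)&=E\sum_i\chi w_i\partial_ig_n\\
&\le nE\bigl[\chi|w|_r|\nabla g_n|_q\bigr]\le\{N+o(1)\}D_r(g_n).
\end{align*}
Now let $n\to\infty$. \hfill$\Box$\\

In (\ref{flux}) take for $v$ a constant vector times a smooth cutoff that spreads to all of $\R^m$. Since cosine polynomials are dense in $H$, we see that (\ref{flux}) implies
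\begin{equation}
E[\zeta\,\xi(\psi)]\le L\|\Psi_\psi\|_r\qquad(\psi\in H).\label{lin}
\end{equation}

\begin{lemma}
Let $\zeta\in[0,1]$ be a function of $Z$ that satisfies {\rm(\ref{flux})} for all $m$ and $v$. Then
$$L\ge\lambda_r\int_0^1I\bigl(P(\zeta>t)\bigr)dt.$$
If $\zeta=\one_B$, $P(B)=\alpha$ and $L=\lambda_r\phi(z)$, then almost surely $B=\{\pm\xi(J_r)>z\}$ for one of the two signs.
\end{lemma}

\noindent
{\bf Proof}\quad Let $\zeta_m$ be the conditional expectation of $\zeta$ given the first $m$ coordinates of $Z$, and put $B_{m,t}=\{\zeta_m>t\}$. By (\ref{sob}), (\ref{flux}) and (G2),
$$\int_0^1\Per(B_{m,t})\,dt\le L/\lambda_r .$$
Since $\zeta_m\to\zeta$ almost surely, $P(B_{m,t}\triangle\{\zeta>t\})\to0$ for all but countably many $t$. The first assertion follows from (G3) and Fatou's lemma.

In the second case the same argument gives $\liminf_m\Per(B_{m,t})=I(\alpha)=\phi(z)$ for almost every $t\in(0,1)$. Fix such a $t$. By Bessel's inequality, $E[\one_{B_{m,t}}Z]$ converges in $\ell^2$ to $E[\one_BZ]$. By (G3) this limit has norm $\phi(z)$. So there is a unit vector $J\in H$ with
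$$E[\one_B\xi(J)]=\phi(z)=E\bigl[\one\{\xi(J)>z\}\xi(J)\bigr].$$
The two events have the same probability, so the nonnegative variable $(\one\{\xi(J)>z\}-\one_B)(\xi(J)-z)$ has mean zero. Hence $B=\{\xi(J)>z\}$ almost surely. Finally (\ref{lin}) with $\psi=J$ gives $\lambda_r\|\Psi_J\|_r\ge1$. Thus $J$ is extremal in (\ref{sob}), and $J=\pm J_r$. \hfill$\Box$

\begin{lemma}
Let $J\in H\cap C^1[0,1]$ have $\|J\|_2=1$, and let $\sqrt n\,\varepsilon_n\to0$. Then there are $c_n\to z$ such that
$$\limsup R_r(\{\xi_n(J)>c_n\},\varepsilon_n)\le\|J'\|_q\,\phi(z).$$
\end{lemma}

\noindent
{\bf Proof}\quad Let $M_n$ be the supremum of $|(J'(u_i))_i|_q$ over points $u$ of the cube with $|u-U|_r\le\varepsilon_n$. It is at most $\|J'\|_\infty$. For $q<\infty$, the uniform continuity of $J'$ and the law of large numbers give $M_n\to\|J'\|_q$ in probability.

A perturbation of size $\varepsilon_n$ changes $\xi_n(J)$ by at most $\sqrt n\,\varepsilon_nM_n$. For fixed $\eta>0$, Fubini's theorem therefore gives
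\begin{align*}
\int_z^{z+\eta}R_r(\{\xi_n(J)>c\},\varepsilon_n)\,dc
&\le E\bigl[M_n\one\{z-o(1)\le\xi_n(J)\le z+\eta\}\bigr]\\
&\le\|J'\|_q\{\Phi(z+\eta)-\Phi(z)\}+o(1).
\end{align*}
Choose $c_n$ where the integrand does not exceed its average, and let $\eta\to0$ slowly with $n$. \hfill$\Box$\\

\noindent
{\bf Proof of Theorem 1}\quad Take any subsequence along which $R_r(A_n,\varepsilon_n)$ has a finite limit $L$. Put
$$g_n(u)=\bigl(1-\mathrm{dist}_r(u,A_n)/\varepsilon_n\bigr)_+ ,$$
where the distance is taken in $|\cdot|_r$. This function is invariant and Lipschitz. The norm dual to $|\cdot|_r$ is $n|\cdot|_q$, so $|\nabla g_n|_q\le1/(n\varepsilon_n)$. The gradient vanishes almost everywhere outside $A_n^{\varepsilon_n}\setminus A_n$. Therefore
\begin{equation}
D_r(g_n)\le R_r(A_n,\varepsilon_n),\qquad
E|g_n-\one_{A_n}|\le\sqrt n\,\varepsilon_nR_r(A_n,\varepsilon_n)\to0.\label{approx}
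\end{equation}
A limit of $g_n$ is thus also a limit of $\one_{A_n}$, and has the form $\one_B$ with $P(B)=\alpha$. Lemmas 1--3 give $L\ge\lambda_r\phi(z)$, which proves (i).

If $L=\lambda_r\phi(z)$, then Lemma 3 shows that $(\one_{A_n},\xi_n(J_r))$ converges in law to $(\one\{\pm\xi(J_r)>z\},\xi(J_r))$. So every subsequence has a further subsequence along which (ii) holds, and (ii) follows.

For $r<\infty$, part (iii) follows from Lemma 4 and (i). For $r=\infty$ the sign test is $\{U_{(i)}\ge\frac12\}$ with $i=n+1-s_n$, and
$$A_n^{\varepsilon_n}\setminus A_n=\{\tfrac12-\varepsilon_n<U_{(i)}<\tfrac12\}.$$
By Stirling's formula the density of $U_{(i)}$ is $\{2\phi(z)+o(1)\}\sqrt n$ uniformly on this interval. \hfill$\Box$\\

\noindent
{\bf Proof of Theorem 2}\quad For (i), take $f$ uniform on $[-1/(2M),1/(2M)]$ and put $g_n(u)=p_n\bigl(((u_i-\frac12)/M)_i\bigr)$. Then $D_r(p_n;f)=MD_r(g_n)$, and every limit of $g_n$ is uniformly distributed. Apply Lemmas 1--3 along any subsequence on which $D_r(g_n)$ has a finite limit, and note that $\int_0^1I=\int\phi^2=1/(2\sqrt\pi)$.

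For (ii), take an arbitrary sequence $f_n\in\mathcal F_M$. The summands of $\widetilde S-S$ and $\widetilde W-W$ are bounded. They have mean zero by symmetry, and each is nonzero with probability at most $4Mh_n$. Summands with disjoint indices are independent. Hence
$$E(\widetilde S-S)^2=O(nh_n),\qquad E(\widetilde W-W)^2=O(n^3h_n).$$
So the standardized statistics $T_S$ and $T_W$ in the two $p$-values are asymptotically standard normal. In particular $E\phi(T_S)$ and $E\phi(T_W)$ tend to $1/(2\sqrt\pi)$. Now
$$\sqrt n\,|\nabla\widetilde p_S|_1=2\phi(T_S)\,\frac1{nh_n}\sum_i|k(X_i/h_n)|.$$
The last average has variance $O(1/(nh_n))$. Its mean is at most $M\int|k|$, with equality for the uniform density when $n$ is large. This proves the first limit.

If $k\ge0$, then $\sqrt n\,|\nabla\widetilde p_W|_\infty=\sqrt{12}\,\phi(T_W)\max_i\widehat f_i$, where
$$\widehat f_i=\frac1{2nh_n}\sum_{j\ne i}k\Bigl(\frac{X_i+X_j}{2h_n}\Bigr)+\frac1{nh_n}k\Bigl(\frac{X_i}{h_n}\Bigr).$$
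Given $X_i$, its mean is at most $M+o(1)$. For each $\eta>0$, Bernstein's inequality gives $P(\widehat f_i>M+\eta)\le e^{-cnh_n}$ for large $n$, with $c>0$. Since $\widehat f_i=O(n)$ and $nh_n/\log n\to\infty$, we get $E(\max_i\widehat f_i-M-\eta)_+\to0$. This gives the upper bound in the second limit, and (i) gives the lower bound. \hfill$\Box$\\

\noindent
{\bf Proof of Theorem 3}\quad Choose a subsequence along which $e(A_n)$ tends to its upper limit and $\one_{A_n}$ has a limit $\one_B$. Define $J\in H$ by $E[\one_B\xi(\psi)]=\phi(z)\langle J,\psi\rangle$. Since $P(B)=\alpha$, the Neyman--Pearson lemma gives $\|J\|_2\le1$. By (\ref{approx}) and Lemma 2, inequality (\ref{lin}) holds with $L=\Lambda\phi(z)$. Thus $-\int J\Psi'\le\Lambda\|\Psi\|_r$ for all $\Psi\in C_c^\infty(0,1)$. By duality $\|J'\|_q\le\Lambda$. Therefore
$$e(A_n)\to\phi(z)\langle J,\varphi\rangle\le\phi(z)\mathcal E_r(\Lambda).$$

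Now let $f$ be log-concave, $r\in\{1,\infty\}$ and $\Lambda\ge\lambda_r$. The constraint set is convex, weakly compact and stable under $J\mapsto-J(1-\cdot)$. Since $\varphi$ is odd about $\frac12$, there is a maximizer that is odd about $\frac12$. Since $\varphi$ is also nondecreasing, $\Psi_\varphi$ is nonnegative and is largest at $\frac12$. Whenever $\|J'\|_q\le\Lambda$, we have
$$\langle J,\varphi\rangle=\int\Psi_\varphi\,dJ\le\Lambda\|\Psi_\varphi\|_r .$$
Equality holds at $J=\Lambda J_r/\lambda_r$, whose $L^2$ norm is at least $1$. Moving from the maximizer toward this function along a segment, we reach a maximizer $J^*$ with $\|J^*\|_2=1$, still odd about $\frac12$.

The Fej\'er means of the cosine series of $J^*$ are smooth, satisfy the same derivative bound, and converge to $J^*$ in $H$. Normalize them, apply Lemma 4, and let their degree tend to infinity slowly with $n$. The resulting tests attain the bound. \hfill$\Box$\\

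\noindent
{\bf Proof of Theorem 4}\quad Take a subsequence along which $n^{3/2}P(\partial\cA_n)\to L<\infty$. Let $A_n$ be the invariant set of samples without ties whose pattern lies in $\cA_n$. Put $\rho_i=|2U_i-1|$. The order statistics $\rho_{(i)}$ are independent of $\sigma$. Set $\rho_{(0)}=0$.

\emph{Step 1: compactness.} Call the gap $\rho_{(i+1)}-\rho_{(i)}$, $0\le i<n$, short if it is at most $4\varepsilon$. If no gap is short, a perturbation of sup-norm less than $\varepsilon$ leaves $\sigma$ unchanged. If only the $i$th gap is short, it can change $\sigma$ only to $\tau_i\sigma$. Each gap is short with probability at most $4n\varepsilon$. For fixed $n$, two gaps are short with probability $O(\varepsilon^2)$. By independence, for $r=\infty$,
$$P(A_n^\varepsilon\setminus A_n)\le4n^2\varepsilon P(\partial\cA_n)+O(\varepsilon^2).$$
So $R_\infty(A_n,\varepsilon_n)$ is bounded if $\varepsilon_n$ is small enough. By (\ref{approx}) and Lemma 1, along a further subsequence $\one_{A_n}$ has a limit $\one_B$ that is a function of $Z$, with $P(B)=\alpha$. We shall prove (\ref{flux}) for $\zeta=\one_B$ and $r=1$.

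\emph{Step 2: reduction to odd coordinates.} For even $j$, $\xi_n(\psi_j)$ is a function of the $\rho_{(i)}$. For odd $j$ put $a_j(t)=\psi_j((1+t)/2)$ and
$$Y_j=\frac1{\sqrt n}\sum_{i=1}^n\sigma_ia_j(i/n).$$
Since $\xi_n(\psi_j)=n^{-1/2}\sum_i\sigma_ia_j(\rho_{(i)})$, we have $E\{Y_j-\xi_n(\psi_j)\}^2\to0$. In the limit, therefore, the even coordinates of $Z$ are independent of the pair formed by $\one_B$ and the odd coordinates.

It follows that $E[\one_B\delta v(Z)]$ is unchanged if we delete the even components of $v$ and average the others over the even coordinates. Deleting the even components replaces $\Psi_v$ by $\frac12\{\Psi_v+\Psi_v(1-\cdot)\}$. So neither operation increases $N=\sup_y\|\Psi_{v(y)}\|_1$. From now on $v$ has only odd components and depends only on odd coordinates.

\emph{Step 3: a flow on the patterns.} Put $\Delta_0=\sigma_1$, and $\Delta_i=\sigma_{i+1}-\sigma_i$ for $1\le i<n$. Let
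$$\bar a_j(t)=\int_t^1a_j,\qquad \bar a_{j,i}=\frac1n\sum_{l=i+1}^na_j(l/n)=\bar a_j(i/n)+O(n^{-1}).$$
Summation by parts gives $Y_j=\sqrt n\sum_{i=0}^{n-1}\bar a_{j,i}\Delta_i$. Define
$$w_i(\sigma)=\sqrt n\sum_jv_j(Y)\bar a_{j,i},\qquad
c_i(\sigma)=\tfrac12\Delta_i\{w_i(\sigma)+w_i(\tau_i\sigma)\}.$$
Then $c_i(\tau_i\sigma)=-c_i(\sigma)$. For $i\ge1$,
$$Y_j(\tau_i\sigma)-Y_j(\sigma)=-n^{-3/2}\Delta_i\,a_j'(i/n)+O(n^{-5/2}).$$
For $i=0$ this difference is $O(n^{-3/2})$, because $a_j(0)=0$. Taylor's formula now gives, uniformly in $\sigma$,
\begin{align}
\sum_ic_i&=\langle Y,v(Y)\rangle-\sum_{j,j'}\partial_{j'}v_j(Y)\,\frac1n\sum_{i\ge1}\frac{\Delta_i^2}2\,\bar a_j\Bigl(\frac in\Bigr)a_{j'}'\Bigl(\frac in\Bigr)+O(n^{-1}),\label{div}\\
\sum_i|c_i|&=\sqrt n\sum_{i\ge1}|\Delta_i|\,\Bigl|\sum_jv_j(Y)\bar a_j\Bigl(\frac in\Bigr)\Bigr|+O(\sqrt n).\label{cap}
\end{align}
The variables $|\Delta_i|=\Delta_i^2/2$, $i\ge1$, are independent and take the values $0$ and $2$ with equal probability. Moreover $\int\bar a_ja_{j'}'=\int a_ja_{j'}=\one\{j=j'\}$. So (\ref{div}) is uniformly bounded and equals $\delta v(Y)+o_p(1)$.

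Next, $\bar a_j(t)=2\Psi_j((1+t)/2)$, and $\Psi_j$ is symmetric about $\frac12$ for odd $j$. Hence $\int_0^1|\sum_jy_j\bar a_j|=2\|\Psi_y\|_1$. Fix $\eta>0$, and apply Hoeffding's inequality on a finite net of the range of $v$. It shows that (\ref{cap}) is at most $(2N+\eta)n^{3/2}$ outside an event of probability $O(e^{-cn})$, with $c>0$. It is always $O(n^{3/2})$. Outside the same event, for large $n$, the negative parts of the $c_i$ satisfy
$$\sum_i(c_i)_-=\frac12\Bigl(\sum_i|c_i|-\sum_ic_i\Bigr)\le(N+\eta)n^{3/2}.$$
By antisymmetry, the contributions of moves inside $\cA_n$ cancel in the following sum. Therefore
\begin{align*}
E\Bigl[\one_{\cA_n}\sum_ic_i\Bigr]
&=-\sum_iE\bigl[\one\{\sigma\notin\cA_n,\ \tau_i\sigma\in\cA_n\}\,c_i(\sigma)\bigr]\\
&\le E\Bigl[\one_{\partial\cA_n}\sum_i(c_i)_-\Bigr]\le(N+\eta)n^{3/2}P(\partial\cA_n)+o(1).
\end{align*}
Letting $n\to\infty$ and then $\eta\to0$ proves (\ref{flux}) with $r=1$. Lemma 3 gives (i). As in the proof of Theorem 1, it also gives the converse in (iii) for $\cA_n$.

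\emph{Step 4: jumps.} Let $\cA_n=\{p_n\le\alpha\}$ and $d_n=\mathrm{Jump}(p_n,\alpha)$. The largest value of $p_n$ on $\cA_n$ is $\alpha_n=P(\cA_n)$. The set $\partial\cA_n$ is nonempty, and on it $\alpha<p_n\le\alpha_n+d_n$. Since $P(p_n\le t)\le t$ for all $t\ge0$, we obtain
$$P(\partial\cA_n)\le d_n,\qquad 0\le\alpha-\alpha_n<d_n .$$
If $n^{3/2}d_n$ is bounded along a subsequence, then $\alpha_n\to\alpha$ along it. So (ii) and the converse for $p_n$ follow from the results for $\cA_n$.

\emph{Step 5: Wilcoxon's test.} We have $W=\sum_ii\,\one\{\sigma_i=1\}$, so a move changes $W$ by at most $1$. For the region $\{W\ge w\}$, the boundary probability is at most $P(W=w-1)$, and the jump equals $P(W=w-1)$. For $|t|\le\pi$,
$$|Ee^{\sqrt{-1}\,tW}|\le\exp\Bigl\{-\frac12\sum_{i=1}^n\sin^2\frac{it}2\Bigr\}\le\exp\{-c\min(n^3t^2,n)\}.$$
Fourier inversion and the central limit theorem then give the local limit theorem for $W$, whose variance is asymptotic to $n^3/12$. At asymptotic size $\alpha$ it yields $n^{3/2}P(W=w-1)\to\sqrt{12}\,\phi(z)$. \hfill$\Box$\\

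\noindent
{\bf Proof of Theorem 5}\quad Steps 1--3 above give (\ref{flux}), and hence (\ref{lin}), with $r=1$ and $L=\Lambda\phi(z)$. The upper bound follows as in Theorem 3.

For log-concave $f$, let $J^*$ be the maximizer constructed in that proof for $r=1$, and put
$$T=\frac1{\sqrt n}\sum_{i=1}^n\sigma_iJ^*\Bigl(\frac12+\frac i{2n}\Bigr).$$
As in Step 2, $E\{T-\xi_n(J^*)\}^2\to0$. Since $J^*$ is $\Lambda$-Lipschitz and $J^*(\frac12)=0$, a move changes $T$ by at most $\Lambda n^{-3/2}$. Hence
$$\partial\{T>c\}\subset\{c-\Lambda n^{-3/2}<T\le c\}.$$
Averaging over $c$ as in Lemma 4, we find $c_n\to z$ with $\limsup n^{3/2}P(\partial\{T>c_n\})\le\Lambda\phi(z)$. These tests have asymptotic size $\alpha$, and
$$e(\{T>c_n\})\to\phi(z)\langle J^*,\varphi\rangle=\phi(z)\mathcal E_1(\Lambda).$$
\hfill$\Box$

\end{document}
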